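# The resolution limit of orthogonal greedy algorithms for non-negative spike deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative orthogonal greedy algorithms (NNOMP, SNNOLS, NNOLS) are known to recover $K$-sparse non-negative vectors in $K$ steps when the mutual coherence $\mu$ is below $\frac{1}{2K-1}$. This paper determines how far this guarantee can be improved for deconvolution on a regular one-dimensional grid. We consider pulses whose sampled autocorrelation is summable, totally positive and has a positive spectrum, and we associate an explicit number $\rho$ with each of them. If $\rho<1$, the three algorithms and Orthogonal Matching Pursuit (OMP) recover every non-negative $K$-spike train in $K$ steps, for every $K$, without a separation assumption and under small noise. If $\rho>1$, OMP and NNOMP fail on some noiseless input, ties being resolved adversarially. For Gaussian pulses, the limit is a standard deviation of about $0.5057$ grid steps. The proof combines a maximum principle with an exact recovery criterion. The criterion also shows that $\mu<1/K$ is the sharp coherence condition for dictionaries with non-negative entries, and that SNNOLS and NNOLS can have a strictly better limit than NNOMP.

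*Keywords:* Greedy algorithms; Non-negativity; Deconvolution; Exact support recovery; Total positivity.

## 1. Introduction

Many signals in spectroscopy and imaging are sums of shifted copies of a known pulse, with non-negative amplitudes. OMP and Orthogonal Least Squares (OLS) locate the pulses one at a time and refit the amplitudes after each selection. Their variants NNOMP [3], SNNOLS and NNOLS [16] also enforce the sign constraint. When neighboring pulses overlap too much, these algorithms may select an empty location lying between two spikes. We ask how much overlap they can tolerate.

Nguyen, Soussen, Idier and Djermoune [10] proved $K$-step recovery by the three non-negative algorithms when $\mu<\frac1{2K-1}$, and showed that this bound is optimal over all dictionaries. It says little about deconvolution, where $\mu$ is fixed by the pulse and $K$ is large. Their own experiment uses $K=10$ Gaussian pulses of width $\sigma=0.5$. The coherence is then seven times too large, and yet recovery is observed. They leave the analysis of correlated dictionaries as an open problem [10, § 5.2].

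Existing results do not close this gap. Denis, Lorenz and Trede [4] gave sufficient conditions for OMP with Gaussian pulses, which require $\sigma<0.4225$ for unrestricted supports. Elvira *et al.* [6] obtained separation-free recovery by OMP for completely monotone kernels, a class that excludes the Gaussian. Both works rest on Tropp's exact recovery condition (ERC) [15], which ignores signs and, as shown below, is violated at $\sigma=0.5$ on sufficiently large supports. Shen and Mousavi [13] take the sign constraint into account. For a fixed support, they give explicit necessary and sufficient conditions in sizes two and three, and sufficient conditions for larger sizes.

Our first contribution is the exact limit of OMP and NNOMP for non-negative spike trains, when the autocorrelation of the pulse is summable, totally positive and has a positive spectrum. The limit is the equation $\rho=1$, where $\rho$ is given by (2). It does not involve $K$, and it allows coherences arbitrarily close to one. The Gaussian width used in [10] lies about one percent below it.

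Our second contribution concerns dictionaries whose atoms have non-negative inner products. For these, we show that uniform recovery by NNOMP implies uniform recovery by SNNOLS and NNOLS, provided any $K+1$ atoms are independent. We also show that the coherence bound of [10] improves to the optimal value $1/K$. The converse implication is false: when only adjacent pulses overlap, the limits are $\mu=1/\sqrt8\approx0.354$ for NNOMP and $\mu\approx0.369$ for the other two algorithms.

Section 2 fixes the setting. Section 3 states the results and proves the main theorem, with the technical steps deferred to the Appendix. Section 4 evaluates the limits for three families of pulses, and Section 5 discusses what remains open.

## 2. Notations and background

### 2.1. Notations

The atoms $a_i$ of a dictionary $A=[a_1,\dots,a_N]$ are unit vectors of a real Hilbert space, and $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The subdictionary indexed by $S$ is $A_S$, and its pseudo-inverse is $A_S^\dagger$. Given a set $T$ of selected indices, $\tilde a_i^T$ is the projection of $a_i$ onto $\operatorname{span}(A_T)^\perp$. We write $\tilde a_i$ and $\tilde A_U$ when $T$ is clear. The symbols $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, as well as vector inequalities, are understood entrywise. The smallest nonzero entry of $x^*\ge0$ is $x^*_{\min}$.

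### 2.2. Greedy algorithms

Each algorithm starts from $T=\emptyset$ and adds one index $i\notin T$ per iteration. Let $y$ be the data and $r$ the current residual.

- NNOMP maximizes $\langle r,a_i\rangle$, and SNNOLS maximizes $\langle r,\tilde a_i\rangle/\|\tilde a_i\|$.
- OMP and OLS maximize the respective moduli of these quantities.
- NNOLS minimizes $\min_{z\ge0}\|y-A_{T\cup\{i\}}z\|$.

The coefficients are then updated by least squares for OMP and OLS, and by non-negative least squares (NNLS) otherwise. The non-negative algorithms stop when the maximum is not positive or, for NNOLS, when no candidate reduces the error.

An algorithm is *exact of order $K$* if, for every $x^*\ge0$ with $k\le K$ nonzero entries, it selects the support of $x^*$ in $k$ iterations from $y=Ax^*$, however ties are broken.

### 2.3. Convolutive dictionaries

Let $(a_i)_{i\in\mathbb Z}$ be the shifts of a pulse, so that $\langle a_i,a_j\rangle=g_{i-j}$. The dictionary consists of $N$ consecutive shifts. We make the following assumption.

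**(H)** *The sequence $g$ is summable, its spectrum $\theta(t)=\sum_kg_k\cos kt$ has minimum $\theta_{\min}>0$, and $g$ is totally positive, meaning that all minors of $(g_{i-j})_{i,j\in\mathbb Z}$ are non-negative.*

Gaussian sequences, one-sided geometric sequences with positive ratio, and non-negative sequences with two adjacent taps are totally positive. Reflection and convolution preserve this property [8].

By Wiener's lemma, the Fourier coefficients $h_k$ of $1/\theta$ are summable. The sequence $h$ is the inverse filter of $g$. It is even, and $h_0>0$. Put

$$\omega_k=(-1)^kh_k/h_0 \tag{1}$$

and

$$\rho=2\sum_{k\ge1,\ k\text{ odd}}\omega_k=\frac{1/\theta(\pi)-1/\theta(0)}{\frac1\pi\int_{-\pi}^{\pi}dt/\theta(t)}. \tag{2}$$

The next lemma collects classical facts; see also [2].

**Lemma 2.1.** *Assume (H). Then*

$$0\le\omega_{k+1}\le\omega_1\omega_k\qquad(k\ge0). \tag{3}$$

*Moreover, with $S_L=\{-L,\dots,L\}\setminus\{0\}$, we have $(A_{S_L}^\dagger a_0)_k\to(-1)^{k-1}\omega_k$ as $L\to\infty$, for each $k\ne0$.*

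*Proof.* See Appendix 6.1. □

### 2.4. Exact recovery without sign information

For independent atoms, the ERC reads $\max_{j\notin S}\|A_S^\dagger a_j\|_1<1$. It guarantees that OMP and OLS recover every vector with support $S$ in $|S|$ steps. If it is violated, some input in $\operatorname{span}(A_S)$ allows a first selection outside $S$ [15, 14].

Under (H), the ERC is governed by

$$\rho_\pm=2\sum_{k\ge1}\omega_k .$$

If $\rho_\pm>1$, Lemma 2.1 shows that the ERC fails on $S_L$ for large $L$. Now let $\rho_\pm<1$. For $z$ supported in $S$ and $c=g*z$, the identity $z=h*c$ gives $|c_i|\le\rho_\pm\|c\|_\infty$ outside $S$. Hence $\|c\|_\infty$ is attained in $S$. Choosing $z$ so that $c_S=\operatorname{sign}(A_S^\dagger a_j)$ proves the ERC.

No analysis that ignores signs can therefore cover all supports when $\rho_\pm>1$.

## 3. Exact recovery and the resolution limit

### 3.1. Main results

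**Theorem 3.1** (resolution limit). *Assume (H).*

*(i) Let $\rho<1$. Let $N$ and $K$ be arbitrary, and let $y=Ax^*+n$, where $x^*\ge0$ has $K$ nonzero entries and*

$$\|n\|<\frac{(1-\rho)\,\theta_{\min}}{\sqrt2}\,x^*_{\min}.$$

*Then OMP, NNOMP, SNNOLS and NNOLS recover the support of $x^*$ in $K$ iterations. The coefficients of the selected atoms are positive throughout.*

*(ii) Let $\rho>1$. There is a $K$ such that, for every $N>K$, neither OMP nor NNOMP is exact of order $K$.*

Comparing $\rho$ with $\rho_\pm$ shows what non-negativity provides: the even taps of the inverse filter drop out of the condition.

The proof uses two results on general dictionaries. Assume that any set of at most $K+1$ atoms is independent. Given $T$, define for $i\notin T$

$$d_i=\begin{cases}1&\text{(OMP case)},\\ \|\tilde a_i^T\|&\text{(OLS case)},\end{cases}\qquad s_i(r)=\frac{\langle r,a_i\rangle}{d_i}.$$

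We call $s_i$ the *score*. For $r\perp\operatorname{span}(A_T)$, it is the quantity maximized by NNOMP or SNNOLS, respectively. For disjoint sets $T,U$ with $|T\cup U|\le K$ and for $j\notin T\cup U$, let

$$F(T,U,j)=\frac1{d_j}\sum_{i\in U}d_i\,(A_{T\cup U}^\dagger a_j)_i, \tag{4}$$

with $F(T,\emptyset,j)=0$. Denote the maximum of $F$ by $\gamma_K^{\rm OMP}$ or $\gamma_K^{\rm OLS}$, according to the case. In particular,

$$\gamma_K^{\rm OMP}=\max_{|S|\le K,\ j\notin S}\big\|(A_S^\dagger a_j)^+\big\|_1 .$$

This sum of positive parts lies between the signed sum used by Fuchs [7] and the $\ell_1$ norm used by Tropp.

**Theorem 3.2** (exact criterion). *Assume that any set of at most $K+1$ atoms is independent.*

*(i) NNOMP is exact of order $K$ if and only if $\gamma_K^{\rm OMP}<1$. Each of SNNOLS and NNOLS is exact of order $K$ if and only if $\gamma_K^{\rm OLS}<1$. These conditions are also necessary for OMP and OLS, respectively.*

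*(ii) Suppose that the relevant constant is at most $\gamma<1$. Let $x^*\ge0$ have support $S^*$ with $|S^*|\le K$, and let $\kappa>0$ be a lower bound on the eigenvalues of the Gram matrix of $A_{S^*}$. If*

$$\|n\|<(1-\gamma)\,\kappa\,x^*_{\min}/\sqrt2,$$

*then the corresponding non-negative algorithms recover $S^*$ from $Ax^*+n$ in $|S^*|$ iterations, with positive coefficients throughout.*

*Proof.* See Appendices 6.3 and 6.4. □

**Theorem 3.3** (comparison). *Assume in addition that $\langle a_i,a_j\rangle\ge0$ for all $i,j$. If $\gamma_K^{\rm OMP}<1$, then $\gamma_K^{\rm OLS}\le\gamma_K^{\rm OMP}$.*

*Proof.* Fix $(T,U,j)$, and put $S=T\cup U$ and $w=A_S^\dagger a_j$. Let $p_i=a_i-\tilde a_i$ and $\nu_i=\|\tilde a_i\|$. Then $\|p_i\|^2+\nu_i^2=1$, and $\nu_i=0$ on $T$. Define

$$f_i=\langle p_i,p_j\rangle+\nu_i\nu_j\qquad(i\in S).$$

The Cauchy–Schwarz inequality gives $f_i\le1$. It also gives

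$$f_i\ge\langle p_i,p_j\rangle+\langle\tilde a_i,\tilde a_j\rangle=\langle a_i,a_j\rangle\ge0 .$$

The vector $A_Sw$ is the projection of $a_j$ onto $\operatorname{span}(A_S)$. Projecting it onto $\operatorname{span}(A_T)$ yields $\sum_{i\in S}w_ip_i=p_j$. Hence, in the OLS case,

$$1-\nu_j^2+\nu_j^2F(T,U,j)=\sum_{i\in S}w_if_i\le\|w^+\|_1\le\gamma_K^{\rm OMP}.$$

Therefore $1-F\ge(1-\gamma_K^{\rm OMP})/\nu_j^2\ge1-\gamma_K^{\rm OMP}$. □

The example showing that $\frac1{2K-1}$ is optimal [10, Cor. 3.2] relies on negative inner products. Excluding them almost doubles the bound.

**Corollary 3.1.** *If all inner products between atoms are non-negative and $\mu<1/K$, then NNOMP, SNNOLS and NNOLS are exact of order $K$. For each $K\ge2$, there is a dictionary with non-negative entries and $\mu=1/K$ on which no algorithm is exact of order $K$.*

*Proof.* Any $K+1$ atoms are independent by Gershgorin's theorem. Let $w=A_S^\dagger a_j$ with $|S|\le K$ and $j\notin S$, and put $W^\pm=\|w^\pm\|_1$. The normal equations

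$$w_i=\langle a_i,a_j\rangle-\sum_{l\in S\setminus\{i\}}\langle a_i,a_l\rangle w_l$$

give $-\mu W^+\le w_i\le\mu(1+W^-)$. Let $\alpha$ and $\beta$ be $\mu$ times the numbers of positive and negative entries of $w$. Then $\alpha+\beta<1$, $W^-\le\beta W^+$ and $W^+\le\alpha(1+W^-)$. If $W^+\ge1$, we obtain

$$W^+\le\alpha(1+\beta)W^+<(1-\beta^2)W^+,$$

which is impossible. So $\gamma_K^{\rm OMP}<1$, and Theorems 3.2 and 3.3 apply.

For the second claim, take the normalized indicators of the rows and columns of a $K\times K$ array. Distinct atoms have inner product $0$ or $1/K$. The row atoms and the column atoms have the same sum, which thus has two non-negative representations with disjoint supports. □

### 3.2. Proof of Theorem 3.1

Lemma 2.1 shows that $\rho$ is the limit of the positive mass $\|(A_S^\dagger a_j)^+\|_1$ carried by finitely many taps as $S$ fills the grid around $j$. The difficulty is to show that no other support is worse. Removing an atom changes the signs of the weights beyond it, and the residual may be negatively correlated with many atoms. The following lemma controls these negative correlations.

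**Lemma 3.1** (maximum principle). *Assume (H) and $\rho<1$. Let $z$ be a finitely supported sequence, $c=g*z$ and $M=\sup_ic_i^+$. Suppose that $z_i\ge0$ whenever $c_i<0$. Then*

$$c_i\ge-\omega_1M\quad\text{for all }i,\qquad c_j\le\rho M\quad\text{whenever }z_j=0 .$$

*Proof.* In the identity $z=h*c$, group each odd tap with the next even tap further from the center:

$$\frac{z_k}{h_0}=c_k-\sum_{\epsilon=\pm1}\ \sum_{m\ge1,\ m\text{ odd}}\big(\omega_mc_{k+\epsilon m}-\omega_{m+1}c_{k+\epsilon(m+1)}\big). \tag{5}$$

Each bracket has the form $B=\omega_mc_l-\omega_{m+1}c_{l'}$ with $|l-l'|=1$. The weights $\omega_m$ of all brackets add up to $\rho$. Introduce the finite number

$$\Lambda=\sup\{c_l^-+\omega_1c_{l'}^+:\ |l-l'|=1\}.$$

By (3),

$$B\ge\omega_m(c_l^+-c_l^--\omega_1c_{l'}^+)\ge\omega_m(c_l^+-\Lambda).$$

If $c_k<0$, then $z_k\ge0$, and (5) gives $c_k\ge\omega_1(c_{k-1}^++c_{k+1}^+)-\rho\Lambda$. Thus $c_k^-+\omega_1c_{k\pm1}^+\le\rho\Lambda$. If $c_k\ge0$, the same quantity is at most $\omega_1M$.

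Consequently $\Lambda\le\max(\rho\Lambda,\omega_1M)$, and $\rho<1$ forces $\Lambda\le\omega_1M$. In other words,

$$c_{l'}^-\le\omega_1(M-c_l^+)\qquad\text{whenever }|l-l'|=1. \tag{6}$$

This proves the first claim. Since $\omega_1\le\rho/2<1$, (3) and (6) also give

$$B\le\omega_m(c_l^++\omega_1c_{l'}^-)\le\omega_m\big(c_l^++\omega_1^2(M-c_l^+)\big)\le\omega_mM .$$

Summing these bounds in (5) with $z_j=0$ gives $c_j\le\rho M$. □

We apply the lemma to residuals $r=\tilde A_Ux$ with $x>0$. Such a residual equals $\sum_iz_ia_i$, where $z_U=x$ and $z$ vanishes outside $T\cup U$. Its correlations $c_i=\langle r,a_i\rangle$ vanish on $T$, so the hypothesis of the lemma holds. Moreover, $M>0$ because $\sum_{i\in U}x_ic_i=\|r\|^2>0$. As $\rho<1$, the lemma yields

$$M=\max_{i\in U}c_i,\qquad c_j\le\rho M\ \ (j\notin T\cup U),\qquad c_i\ge-\rho M\ \ (i\in\mathbb Z). \tag{7}$$

To relate (7) to $F$, we use the equiangular vectors of least angle regression [5].

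**Lemma 3.2.** *Assume that any set of at most $K+1$ atoms is independent. Let $T$ and $U\ne\emptyset$ be disjoint with $|T\cup U|\le K$. In either the OMP or the OLS case, put $v^U=(\tilde A_U^t\tilde A_U)^{-1}d_U$ and $e^U=\tilde A_Uv^U$.*

*(a) We have $s_i(e^U)=1$ for $i\in U$, and $s_j(e^U)=F(T,U,j)$ for $j\notin T\cup U$.*

*(b) For $i\in U$, $v_i^U$ has the sign of $1-F(T,U\setminus\{i\},i)$.*

*(c) Suppose that all values of $F$ are at most $\gamma<1$, and let $r=\tilde A_Ux$ with $x>0$. Then $M=\max_{i\in U}s_i(r)$ is positive, and $s_j(r)\le\gamma M$ for $j\notin T\cup U$.*

*Proof.* See Appendix 6.2. □

*Proof of Theorem 3.1 (i).* The Gram matrix of any finite set of atoms has eigenvalues at least $\theta_{\min}$, so the atoms are independent. Fix $T$ and consider the OMP case. We prove $F(T,U,j)\le\rho$ by induction on $|U|$, the case $U=\emptyset$ being trivial. If the bound holds for smaller sets, Lemma 3.2(b) gives $v^U>0$. Then (7) applies to $e^U$ with $M=1$, and Lemma 3.2(a) gives the bound for $U$.

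Thus $\gamma_K^{\rm OMP}\le\rho$ for all $N$ and $K$. Since $g\ge0$, Theorem 3.3 gives $\gamma_K^{\rm OLS}\le\rho$. Theorem 3.2(ii), with $\gamma=\rho$ and $\kappa=\theta_{\min}$, proves the claim for the three non-negative algorithms.

It remains to treat OMP. Appendix 6.3 shows that each residual from which NNOMP makes a selection has the form $\tilde A_Ux+n_\perp$, where $x>0$, the largest correlation is $M$, and $\|n_\perp\|<(1-\rho)M$. By (7), every correlation exceeds $-M$. Taking moduli therefore does not change the maximizers, and OMP has the same runs as NNOMP. □

*Proof of Theorem 3.1 (ii).* Finitely many odd taps already have a sum greater than one. By Lemma 2.1, $\|(A_{S_L}^\dagger a_0)^+\|_1>1$ for some $L$. By shift invariance, $\gamma_{2L}^{\rm OMP}>1$ whenever $N>2L$. Theorem 3.2(i) completes the proof. □

## 4. Numerical study

The values in this section are evaluations of closed formulas, and no simulation is involved. Table 1 gives the conditions for recovery at every sparsity level. Each is sharp up to the case of equality.

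| Pulse | Signed spikes (OMP, OLS) | Non-negative spikes (OMP, NNOMP) |
|---|---|---|
| Gaussian of width $\sigma$ | $\sigma<0.4637$ | $\sigma<0.5057$ |
| Rise and decay, poles $\alpha,\beta$ | $(1-\alpha)^2(1-\beta)^2>4\alpha\beta$ | $(1-\alpha)^2(1-\beta)^2>2\alpha\beta$ |
| Adjacent overlap $\mu$ | $\mu<3/10$ | $\mu<1/\sqrt8$ |

*Table 1: Resolution limits. Decimal values are rounded.*

### 4.1. Gaussian pulses

The normalized integer shifts of $e^{-t^2/(2\sigma^2)}$ in $L^2(\mathbb R)$ satisfy (H), with $g_k=q^{k^2}$ and $q=\mu=e^{-1/(4\sigma^2)}$. Appendix 6.5 shows that

$$\rho=\frac2\varphi\sum_{m\ge0}\frac{(-1)^mq^{m^2+3m+1}}{1-q^{4m+2}},\qquad\varphi=\sum_{m\ge0}(-1)^mq^{m(m+1)}. \tag{8}$$

The formula for $\rho_\pm$ is the same with denominators $1-q^{2m+1}$. Both quantities increase with $q$ on $(0,0.55]$. Formula (8) gives $\rho\approx0.9992$ at $q=0.376$ and $\rho\approx1.0034$ at $q=0.377$. The root is $q_*\approx0.37618$, that is, $\sigma_*\approx0.5057$.

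For $0.55\le q<1$, we have $2q>1+q^4$. All five algorithms then make a wrong first selection on $y=a_{j-1}+a_{j+1}$. Together with Theorem 3.1, this proves the following.

**Corollary 4.1.** *For Gaussian pulses with $\sigma<\sigma_*$, OMP, NNOMP, SNNOLS and NNOLS are exact of every order, for every $N$. For $\sigma>\sigma_*$, OMP and NNOMP are not exact once $K$ and $N$ are large enough.*

At the width $\sigma=0.5$ of [10, § 4.1.1], we find $\rho\approx0.966$ and $\rho_\pm\approx1.326$. Every non-negative spike train is thus recovered, while some signed trains are not. The atoms of [10] are discretized. For fixed $N$, the constants $\gamma_K$ depend continuously on the Gram matrix, so the guarantee persists under a sufficiently fine discretization.

### 4.2. Pulses with exponential rise and decay

Consider the discrete pulse proportional to $\alpha^{t+1}-\beta^{t+1}$ for $t\ge0$, with $0<\beta<\alpha<1$. It is a convolution of two geometric sequences, so (H) holds. The function $1/\theta$ is proportional to $|1-\alpha e^{it}|^2|1-\beta e^{it}|^2$. With $D=1+(\alpha+\beta)^2+\alpha^2\beta^2$, this gives

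$$\omega_1=\frac{(\alpha+\beta)(1+\alpha\beta)}D,\qquad\omega_2=\frac{\alpha\beta}D,\qquad\omega_k=0\quad(k\ge3).$$

The inequalities $\rho<1$ and $\rho_\pm<1$ rearrange into the second row of Table 1.

For $\alpha$ arbitrarily close to one, a small $\beta$ can be chosen so that $\rho<1<\rho_\pm$. Since $\mu\ge g_1=\frac{\alpha+\beta}{1+\alpha\beta}\ge\alpha$, non-negativity enlarges the recovery region even at coherences arbitrarily close to one.

### 4.3. NNOMP and NNOLS have different limits

Let $g_{\pm1}=\mu\in(0,1/2)$ and $g_k=0$ for $|k|\ge2$. Write $\mu=\lambda/(1+\lambda^2)$ with $0<\lambda<1$. Then (H) holds and $\omega_k=\lambda^{|k|}$. Hence $\rho=2\lambda/(1-\lambda^2)$ and $\rho_\pm=2\lambda/(1-\lambda)$, which gives the last row of Table 1.

**Proposition 4.1.** *For this autocorrelation, let*

$$R=2\mu\sqrt{1+\lambda^2+\lambda^4}+\frac{2\lambda^3\sqrt{1+\lambda^4}}{1-\lambda^4}.$$

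*If $R<1$, SNNOLS and NNOLS are exact of every order, for every $N$. If $R>1$, they are not exact once $K$ and $N$ are large enough.*

*Proof.* See Appendix 6.6. □

The function $R$ increases with $\lambda$ and equals one at $\lambda\approx0.4406$, that is, at $\mu\approx0.369$. For instance, at $\mu=0.36$, SNNOLS and NNOLS recover every non-negative spike train and NNOMP does not. For signed vectors, by contrast, the same condition governs uniform recovery by OMP and OLS [14].

## 5. Discussion and conclusion

### 5.1. Contributions and links with other approaches

We have determined how far the guarantee of [10] extends in two settings. For dictionaries with non-negative entries, the best coherence bound is $1/K$. For convolutive dictionaries satisfying (H), the dependence on $K$ disappears, and OMP and NNOMP reach their limit at $\rho=1$. Proposition 4.1 shows that no single condition can be exact for all three non-negative algorithms.

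The limit $\rho=1$ concerns greedy selection and is not an identifiability limit. Under (H), the dictionary is injective for every value of $\rho$. Convex methods can also recover positive Gaussian spikes without separation [1, 12].

### 5.2. Open questions

We have not treated the boundary case $\rho=1$, nor sufficient conditions for unconstrained OLS beyond $\rho_\pm<1$. For SNNOLS and NNOLS, the exact limit is obtained only in § 4.3. With Gaussian pulses, they succeed for $\sigma<\sigma_*$ and fail for $\sigma\ge0.65$. We do not claim that the noise bound is optimal. Finally, the grouping in (5) uses the ordering of the line, so image deconvolution would need a different argument.

## 6. Appendix

### 6.1. Proof of Lemma 2.1

Let $G=(g_{i-j})$, and let $G_L$ be its section on $\{-L,\dots,L\}$. The form $u^tGu$ defines a norm equivalent to the $\ell_2$ norm. In this norm, the $j$-th column of $G_L^{-1}$ is the projection of $(h_{i-j})_i$ onto the sequences supported in $\{-L,\dots,L\}$. Hence $(G_L^{-1})_{ij}\to h_{i-j}$. The second claim follows from the block inversion formula

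$$(A_{S_L}^\dagger a_0)_k=-(G_L^{-1})_{k0}/(G_L^{-1})_{00}.$$

By Jacobi's identity, each minor of $\big((-1)^{i+j}(G_L^{-1})_{ij}\big)$ is a complementary minor of $G_L$ divided by $\det G_L$. It is therefore non-negative. Passing to the limit, all minors of $(\omega_{i-j})$ are non-negative, and in particular $\omega_k\ge0$. For $k\ge1$, the minor with rows $\{0,k\}$ and columns $\{k,k+1\}$ equals $\omega_k\omega_1-\omega_{k+1}$. The case $k=0$ of (3) follows from $\omega_0=1$. □

### 6.2. Proof of Lemma 3.2

(a) By construction, $\langle e^U,a_i\rangle=d_i$ for $i\in U$. Eliminating the variables in $T$ from the least squares problem gives $(A_{T\cup U}^\dagger a_j)_U=\tilde A_U^\dagger a_j$. Thus $\langle e^U,a_j\rangle=d_U^t\tilde A_U^\dagger a_j=d_jF(T,U,j)$.

(b) Put $V=U\setminus\{i\}$, with $e^\emptyset=0$. The vector $e^U-e^V$ belongs to $v_i^U\tilde a_i+\operatorname{span}(\tilde A_V)$ and is orthogonal to $\operatorname{span}(\tilde A_V)$. So it equals $v_i^U\tilde a_i^{T\cup V}$. Taking the inner product with $a_i$ gives

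$$d_i\big(1-F(T,V,i)\big)=v_i^U\|\tilde a_i^{T\cup V}\|^2 .$$

(c) By (b), $v^V>0$ for every nonempty $V\subset U$. (This property is akin to the positive cone condition of [5] and to the $n$-step condition of [11].) Subtract from $x$ the largest multiple of $v^U$ that keeps it non-negative, and repeat on the remaining support. This yields

$$r=\sum_{m=1}^pt_me^{U_m},\qquad t_m>0,\qquad U=U_1\supsetneq\dots\supsetneq U_p\ne\emptyset .$$

By (a), every score is at most $\sum_mt_m$, with equality on $U_p$. Outside $T\cup U$, every score is at most $\gamma\sum_mt_m$. □

### 6.3. Proof of Theorem 3.2: sufficiency

We prove (ii), which contains the sufficiency part of (i).

Split $n=n_\parallel+n_\perp$ along $\operatorname{span}(A_{S^*})$ and its orthogonal complement. Then $y=A_{S^*}x+n_\perp$, where $\xi=\min_ix_i\ge x^*_{\min}-\|n_\parallel\|/\sqrt\kappa$. Since $\kappa\le1$ and $\gamma\ge0$,

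$$(1-\gamma)\kappa\xi>\sqrt2\|n\|-\|n_\parallel\|\ge\|n_\perp\|. \tag{9}$$

In particular $x>0$. Consider the auxiliary scheme that selects any index of maximal score and updates by unconstrained least squares.

*The scheme selects true atoms.* Let $T\subsetneq S^*$ and $U=S^*\setminus T$. The residual is $r+n_\perp$ with $r=\tilde A_Ux_U$. Let $M>0$ be as in Lemma 3.2(c). Because $d_i\le1$,

$$\kappa\xi\|x_U\|_1\le\kappa\|x_U\|^2\le\|r\|^2=\sum_{i\in U}x_id_is_i(r)\le M\|x_U\|_1 .$$

So $M\ge\kappa\xi$, and (9) gives $\|n_\perp\|<(1-\gamma)M$. The term $n_\perp$ leaves the scores of true atoms unchanged. It changes any other score by $\langle n_\perp,\tilde a_j\rangle/d_j$, whose modulus is at most $\|n_\perp\|$. Every wrong atom therefore has a score below $M$.

*Its coefficients are positive.* Let $\ell_1,\dots,\ell_k$ be the first $k$ selections, and let $\hat x$ be the least squares coefficients on these atoms. We prove $\hat x_{\ell_p}>0$ by downward induction on $p$.

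Put $T=\{\ell_1,\dots,\ell_{p-1}\}$, $\ell=\ell_p$ and $V=\{\ell_{p+1},\dots,\ell_k\}$. The vector $y-A\hat x$ is orthogonal to the $k$ selected atoms. At iteration $p$, the score of $i\in V\cup\{\ell\}$ was therefore

$$s_i(\tilde A_V\hat x_V)+\hat x_\ell\,s_i(\tilde a_\ell).$$

If $V=\emptyset$, then $\hat x_\ell>0$ because the winning score is positive. Otherwise $\hat x_V>0$ by induction. Choose $i\in V$ maximizing the first term. Lemma 3.2(c), applied to $V$ and to $\{\ell\}$, gives

$$s_i(\tilde A_V\hat x_V)>s_\ell(\tilde A_V\hat x_V),\qquad s_i(\tilde a_\ell)<s_\ell(\tilde a_\ell).$$

If $\hat x_\ell\le0$, then $i$ had a strictly larger score than $\ell$, a contradiction.

*The algorithms follow the scheme.* This step adapts [10, Lemma 3.1]. A positive least squares solution also solves the NNLS problem. By induction, every run of NNOMP or SNNOLS is thus a run of the corresponding scheme, and it does not stop early.

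For NNOLS, a candidate with score $s\le0$ brings no decrease, since the current iterate satisfies the optimality conditions of the enlarged NNLS problem. A candidate with score $s>0$ decreases the squared error by at most $s^2$. Equality holds when its score is maximal, by the positivity just proved. So NNOLS selects exactly the maximizers of the score. □

### 6.4. Proof of Theorem 3.2: necessity

Suppose that one of the five algorithms is exact of order $K$. We steer it to a prescribed set by means of rapidly decreasing amplitudes, an idea used in [14].

We claim that for each $T$ with $|T|<K$, there is an $x_T>0$ such that, on input $A_Tx_T$, the first $|T|$ selections are free of ties and yield $T$.

First observe a consequence of this property. For a fixed sequence of selected sets, all updates, selection criteria and stopping criteria depend continuously on the input. Given any $y_0$, the same selections are therefore made on $A_Tx_T+\varepsilon y_0$ for small $\varepsilon>0$. The least squares coefficients on $T$ remain positive. Hence the residual after $|T|$ steps is the projection of $\varepsilon y_0$ onto $\operatorname{span}(A_T)^\perp$.

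The claim is trivial for $T=\emptyset$. To pass from $T$ to $T\cup\{t\}$, take $y_0=a_t$. Once $T$ is selected, $t$ is the only remaining true index, so exactness forces it to be the unique next choice. This proves the claim.

Now suppose that $F(T,U,j)\ge1$ for some triple, and choose one with $|U|$ minimal. Then $U\ne\emptyset$, and $v^U>0$ by Lemma 3.2(b). The input $A_Tx_T+\varepsilon A_Uv^U$ has a non-negative representation with support $T\cup U$. After $|T|$ steps, its residual is $\varepsilon e^U$. All remaining true atoms have score $\varepsilon$, whereas $j$ has score at least $\varepsilon$. A wrong atom is thus among the maximizers, with or without moduli.

For NNOLS and small $\varepsilon$, the least squares coefficients on $T\cup\{i\}$ are positive whenever $i$ has a positive score. So NNOLS also ranks these candidates by score. In every case, exactness is contradicted. □

### 6.5. The Gaussian inverse filter

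The expression for this filter is classical; see, *e.g.*, [9]. We include a verification. For $k\in\mathbb Z$, let

$$\eta_k=\sum_{l\ge k}(-1)^lq^{l(l+1)-k^2}.$$

The terms $l$ and $-1-l$ cancel, so $\eta_{-k}=\eta_k$. Also $|\eta_k|\le q^{|k|}$ and $\eta_0=\varphi>0$. For $p\ge1$, exchanging two absolutely convergent sums gives

$$\sum_k\eta_kq^{(p-k)^2}=\frac{q^{p^2}}{1-q^{2p}}\sum_{l\in\mathbb Z}(-1)^lq^{l(l+1-2p)}=0,$$

since the terms $l$ and $2p-1-l$ cancel. Thus $\eta$ is proportional to $h$, and for $k\ge0$,

$$\omega_k=\frac1\varphi\sum_{m\ge0}(-1)^mq^{m(m+1)+k(2m+1)}. \tag{10}$$

Summing over odd $k$ gives (8), and summing over all $k\ge1$ gives the formula for $\rho_\pm$.

Let $q\le0.55$ and $k\ge1$. The derivative of the series in (10) is alternating and starts with a positive term. Successive terms have a ratio of modulus at most $5q^4<1$, so this derivative is positive. The same argument shows that $\varphi'<0$. Hence each $\omega_k$ increases with $q$. □

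### 6.6. Proof of Proposition 4.1

Put $\nu_1^*=\sqrt{1-\mu^2}$, and $\nu_l^*=\sqrt{1-2\mu^2}$ for odd $l\ge3$. Then

$$R=2\sum_{l\ge1,\ l\text{ odd}}\lambda^l\nu_l^* .$$

Consider a triple $(T,U,j)$, shifted so that $j=0$. Put $S=T\cup U$, $w=A_S^\dagger a_0$ and $\nu_i=\|\tilde a_i^T\|$. Distinct runs of consecutive indices of $S$ span orthogonal subspaces, so $w$ is supported on the runs adjacent to $0$. On the right-hand run $\{1,\dots,b\}$, which may be empty, the normal equations give

$$w_l=(-1)^{l-1}\frac{\lambda^l-\lambda^{2b+2-l}}{1-\lambda^{2b+2}},\qquad|w_l|\le\lambda^l,\qquad|w_{l+1}|\le\lambda|w_l|. \tag{11}$$

In the OLS case, $F=(\Phi+\Phi')/\nu_0$, where $\Phi=\sum_{l=1}^bw_l\nu_l$ and $\Phi'$ is its left-hand analogue.

Formula (11) also describes the projection of $a_i$, $i\notin T$, onto $\operatorname{span}(A_T)$. Each run of $T$ adjacent to $i$ contributes between $\mu^2$ and $\mu\lambda$ to $1-\nu_i^2$. The contribution is exactly $\mu^2$ for a run of length one.

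*Case $R>1$.* Take $S=S_{2L}$, and let $T$ consist of its even elements. Then $\nu_0=1$ and $\nu_l=\nu^*_{|l|}$ on $U$. Thus $F\to R$ as $L\to\infty$, and Theorem 3.2(i) gives failure.

*Case $R<1$.* Since $R>1.02$ at $\lambda=0.45$, we have $\lambda<0.45$. Consequently,

$$\nu_i\ge\sqrt{1-2\mu\lambda}>0.8\ \ (i\notin T),\qquad\frac\lambda{1-\lambda^2}<0.57,\qquad\frac{\lambda^3}{1-\lambda^2}<0.12. \tag{12}$$

We show that $\Phi\le R/2$. Let $k$ be the least even integer in $[2,b+1]$ outside $T$, with $k=\infty$ if there is none. In $\Phi$, each even $l<k$ contributes zero, and each odd $l<k-1$ contributes at most $\lambda^l\nu_l^*$. This settles the case $k=\infty$.

For finite $k$, the terms $l\ge k$ have a non-positive sum. Indeed, there are none if $k=b+1$. Otherwise $k\in U$, and by (11) and (12) their sum is at most

$$|w_k|\Big(-\nu_k+\frac\lambda{1-\lambda^2}\Big)\le0 .$$

The remaining term, $l=k-1$, is at most

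$$\lambda^{k-1}\le\lambda^{k-1}\frac{\sqrt{1+\lambda^4}}{1-\lambda^4}=\lambda^{k-1}\frac{\sqrt{1-2\mu^2}}{1-\lambda^2}\le\sum_{l\ge k-1,\ l\text{ odd}}\lambda^l\nu_l^* .$$

Hence $\Phi\le R/2$, and likewise $\Phi'\le R/2$.

If neither $1$ nor $-1$ belongs to $T$, then $\nu_0=1$ and $F\le R<1$. Otherwise, say $1\in T$. Then $\Phi\le\lambda^3/(1-\lambda^2)$, and (12) gives $F<(0.12+0.5)/0.8<1$. Therefore $\gamma_K^{\rm OLS}<1$ for all $N$ and $K$, and Theorem 3.2(i) applies. □
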